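# Normalised Local Hazard Plots for Models with Many Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normalised local hazard plot is approximately standard normal at each time point, but its law as a curve depends on the model, the hazard, the censoring and the weight function. We show that most of this dependence disappears when the model is made flexible. The models studied have a log-hazard that is a polynomial with $p\le\sqrt n/\log^4n$ coefficients, fitted on a finite window. The hazard is assumed bounded above and below and of bounded variation, a positive fraction must remain at risk at the end, and the parametric variance estimate is used. Under the model, the probability that the entire Type B plot stays within $\pm m$ is $\exp\{-(\pi^2p+2\log n)\,m\phi(m)\}+o(1)$ for $m\ge1$, with no further condition on the censoring distribution. As $p\to\infty$ the interior of the plot, outside a small exceptional set, follows one universal stationary process on an arcsine time scale. There the Type A plot merges with it if the censoring has a bounded density, as do Type C plots with positive Lipschitz weights. The Type B plot also attains the sharp detection threshold for a hazard jump at an unknown interior time.

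**Key words:** *censoring, change point, extreme values, goodness of fit, log-polynomial hazards, normalised local hazard plots, universality*

## 1. Introduction and summary.

This paper asks what happens to the normalised local hazard (NLH) plots of Hjort and Lumley (1993), henceforth HL, when the model is given more and more parameters. A statistician dissatisfied with the plot for a constant hazard may try the Gompertz model, then the log-quadratic model of HL's section 3.8, and so on. Every one of these plots is pointwise standard normal, but they should not be read against the same simultaneous band. HL's Remark 8A finds the law of the maximum for certain one-parameter plots and leaves the general case aside as intricate. We shall see that the problem becomes simple again further up the ladder.

Consider $n$ i.i.d. life-times with hazard rate $h$, subject to independent i.i.d. right censoring and followed over a window scaled to be $[0,1]$. Let $N$ count the observed failures, let $Y$ be the number at risk, and put $\hat y=Y/n$, $y={\rm E}\,\hat y$ and $w=yh$. The model is
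$$\log h\in\mathcal P=\{\text{polynomials of degree less than }p\},\tag{1.1}$$
with maximum likelihood estimate $\hat h$. For a weight function $G$ the plot is ${\rm NLH}_G=D_n^G/\hat\kappa_G$, where
$$D_n^G(t)=n^{-1/2}\int_0^tG\,(dN-Y\hat h\,ds),\qquad
\hat\kappa_G(t)^2=\min_{q\in\mathcal P}\int_0^1(G1_{[0,t]}-q)^2\,\hat y\hat h\,ds.\tag{1.2}$$
The second formula is HL's parametric variance estimate, written as a residual sum of squares. Type A has $G=1/\hat y$, Type B has $G=1$, and other weights give Type C. We drop the $G$ from $D_n^G$ and $\hat\kappa_G$ for Type B.

The number $p$, the hazard and the censoring distribution may all change with $n$. Throughout we assume that, for a fixed $c_0$,
$$1/c_0\le h\le c_0,\qquad {\rm TV}(h)\le c_0,\qquad y(1)\ge1/c_0,\qquad 1\le p\le\sqrt n/\log^4n,\tag{1.3}$$
where TV is total variation. Thus $w$ is bounded above and below and has bounded variation. The censoring distribution may have atoms or be singular.

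With $\phi$ the standard normal density, the main result is that under (1.1) and (1.3), uniformly in $m\ge1$,
$$\Pr\Bigl\{\sup_{0<t<1}|{\rm NLH}_B(t)|\le m\Bigr\}=\exp\{-(\pi^2p+2\log n)\,m\phi(m)\}+o(1).\tag{1.4}$$
So to first order each estimated parameter adds $\pi^2$ to the effective length of the plot, whatever the hazard and the censoring.

Behind this lies a description of the curve itself. Let $S$ be the stationary standard normal process with correlation function $\rho$, where
$$\rho(x)=\int_1^\infty\frac{\cos zx}{z^2}\,dz,\qquad\text{and put}\quad\omega(t)=2\arcsin\sqrt t.\tag{1.5}$$
When $p\to\infty$ the B plot is close to $S(p\,\omega(t))$ on interior intervals, apart from a small exceptional set. On such intervals the plots with positive Lipschitz weights merge with the B plot, and so does the A plot when the censoring has a bounded density.

For the normalised empirical distribution function, the law (1.4) with $2\log n$ alone is due to Jaeschke (1979) and Eicker (1979). Residual partial sums from polynomial fits of fixed degree go back to MacNeill (1978), and Aue, Horváth, Hušková and Kokoszka (2008) give an extreme value law for a related change point statistic, again for fixed degree.

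The closest work with growing degree is Habermann (2021a). She studies the Gaussian process that corresponds to constant $w$, and proves a semicircle law for its variance and asymptotic independence at distinct fixed times. Habermann (2021b) has counterparts for Sturm–Liouville expansions, including the classical orthogonal polynomials. These arguments use recurrences and differential equations that a general censoring distribution does not provide. We obtain the semicircle law for non-classical $w$, identify the process on its correlation scale, find the law of its maximum, and carry the results over to censored data with $p$ growing with $n$.

Section 2 analyses the Gaussian version of the plot, and section 3 links it to the data. Interior intervals are treated in section 4, and (1.4) is proved in section 5. Section 6 concerns detection power. Remarks and examples follow in sections 7 and 8.

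## 2. The Gaussian test curve.

**2.1. Notation and tools.** Write $\langle f,g\rangle=\int_0^1fgw\,ds$, with norm $\|\cdot\|$, and let $\Pi$ be the orthogonal projection onto $\mathcal P$. Let $V$ be the Gaussian martingale with ${\rm Var}\,dV=w\,ds$, and define
$$r_t=1_{[0,t]}-\Pi1_{[0,t]},\qquad\kappa(t)=\|r_t\|,\qquad D(t)=\int r_t\,dV,\qquad Z(t)=D(t)/\kappa(t).$$
For fixed $p$, $Z$ is HL's limit of the B plot. Constants $C$ depend only on $c_0$, and also on $a,b$ when a fixed interval $[a,b]\subset(0,1)$ is involved. Three known results are used repeatedly.

(i) If $\chi_0,\chi_1,\ldots$ are the orthonormal polynomials for the weight $(1-x^2)^i$ on $[-1,1]$, where $i$ is 0 or 1, then
$$\sum_{k<j}\chi_k(x)^2\asymp j\,(\sqrt{1-x^2}+1/j)^{-2i-1}\tag{2.1}$$
uniformly in $x$ and $j\ge1$; see Nevai (1979, section 6.3).

(ii) Let $X$ be a continuous stationary standard normal process whose correlation is $1-c|x|+o(|x|)$ at zero and $O(1/|x|)$ at infinity. Then $\Pr\{\sup_{[0,1]}|X|>m\}=O(m\phi(m))$ for $m\ge1$, and
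$$\Pr\Bigl\{\sup_{[0,T]}|X|\le m\Bigr\}\to e^{-\lambda}\quad\text{if }m\to\infty\text{ and }2cT\,m\phi(m)\to\lambda<\infty.\tag{2.2}$$
See Pickands (1969) and, for the two-sided form, Bickel and Rosenblatt (1973). A change of size $o(1/m)$ in $m$ leaves $\lambda$ unaltered.

(iii) Suppose a zero-mean Gaussian process on a subset of $[0,1]$ has variances at most $\sigma^2$, where $\sigma\ge1/p$ and $p\ge2$, and increment variances at most $Cp|s-t|$. By Dudley's (1967) entropy bound its maximal absolute value is $O_P(\sigma\sqrt{\log p})$.

Let $K(s,t)=\sum_kq_k(s)q_k(t)$ for an orthonormal basis $q_k$ of $\mathcal P$. Since $K(t,t)=\max_{q\in\mathcal P}q(t)^2/\|q\|^2$, (2.1) with $i=0$ gives
$$K(t,t)\le\frac{Cp}{\sqrt{t(1-t)}+1/p},\qquad\|q\|_\infty\le Cp\|q\|,\qquad\|q\|_\infty^2\le Cp\|q^2\|\tag{2.3}$$
for $q\in\mathcal P$. The third bound is the second one applied to $q^2$, with $2p$ for $p$.

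We often regard functions of $s$ as functions of the angle $u=\omega(s)\in[0,\pi]$. Then $\mathcal P$ consists of the cosine polynomials of degree less than $p$. Fix $t$ and write $\omega=\omega(t)$. The tail of the cosine series of $1_{[0,t]}$ is
$$e_p(u)=\frac1\pi\sum_{k\ge p}\frac{\sin k(\omega-u)+\sin k(\omega+u)}k,$$
so that $r_t=e_p-\Pi e_p$ almost everywhere.

Let $R(x)=\pi^{-1}\int_1^\infty z^{-1}\sin zx\,dz$, which obeys $|R(x)|\le C/(1+|x|)$. For $0<x\le\pi$,
$$\sum_{k\ge p}\frac{\sin kx}k=\frac\pi2-\int_0^x\frac{\sin(p-\frac12)z}{2\sin(z/2)}\,dz=\pi R(px)+O(1/p)$$
uniformly. Indeed, replacing $2\sin(z/2)$ by $z$ costs $O(1/p)$ by partial integration, and then replacing $p-\frac12$ by $p$ costs $O(1/p)$. The distance from $\omega+u$ to $\{0,2\pi\}$ is at least $|u-\omega|$. Hence
$$|e_p(u)|\le\frac C{1+p|u-\omega|}\ \text{ for all }t,\qquad e_p(u)=R(p(\omega-u))+O(1/p)\ \text{ for }t\in[a,b].\tag{2.4}$$

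**2.2. Bounds for the whole time axis.** Put $d(t)=\min\{t(1-t),\sqrt{t(1-t)}/p\}$. We claim that
$$d(t)/C\le\kappa(t)^2\le C/p\qquad\text{and}\qquad\|r_t\|_\infty\le C\sqrt p.\tag{2.5}$$
The upper bounds follow from $\|e_p\|^2\le C/p$ and (2.3).

For the lower bound it suffices to take $w=1$. With $x=2t-1$, Parseval's identity and Legendre's differential equation give
$$\kappa(t)^2=\tfrac12(1-x^2)^2\sum_{k\ge p}\frac{\chi_{k-1}(x)^2}{k(k+1)},$$
with the $\chi_k$ belonging to $i=1$. Let $j=\max\{p,\lceil(1-x^2)^{-1/2}\rceil\}$. By (2.1) there is a constant $C_1$ such that the $\chi_{k-1}(x)^2$ with $j<k\le C_1j$ add up to at least $j(1-x^2)^{-3/2}$. Thus $\kappa(t)^2\ge\sqrt{1-x^2}/(Cj)$, which proves (2.5).

Next, for every interval $I$ and every $m\ge1$,
$$\Pr\Bigl\{\sup_I|Z|>m\Bigr\}\le C\Bigl(1+\int_I\frac{dt}{d(t)}\Bigr)m\phi(m).\tag{2.6}$$
To see this use the clock $\ell(t)=\int_{1/2}^tds/d(s)$. As $|d'|\le1$, the function $d$ changes by a factor of at most $e$ over a stretch of unit $\ell$-length. On such a stretch
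$${\rm E}\{Z(s)-Z(t)\}^2\le4\|r_s-r_t\|^2/\kappa(t)^2\le C|s-t|/d(t)\le C_2|\ell(s)-\ell(t)|,$$
with $C_2\ge1$. On stretches of $\ell$-length $1/C_2$ the correlation is therefore at least $\exp\{-C_2|\ell(s)-\ell(t)|\}$. Slepian's inequality, (ii) and a union bound give (2.6).

**2.3. The stationary approximation.** Let $v(u)=\frac12w\sin u$, so that $w\,ds=v\,du$. Write $dV=\sqrt v\,dW(u)$ and extend the Brownian motion $W$ to the real line. By Plancherel's formula
$$S(p\omega)=\sqrt{\pi p}\int R(p(\omega-u))\,dW(u)\tag{2.7}$$
has the correlation function (1.5). That function satisfies the conditions of (ii) with $c=\pi/2$.

Choose a measure $\nu$ on $[0,\pi]$, of mass at most $C$, with $|w(u)-w(u')|\le\nu[u,u']$ for $u\le u'$, and put
$$\eta(\omega)=\frac1p+\int\frac{\nu(du)}{1+p|u-\omega|}.$$
The basic estimate is that, for $t\in[a,b]$ and $\omega=\omega(t)$,
$${\rm E}\{Z(t)-S(p\omega)\}^2+\Bigl\{\frac{\pi p\,\kappa(t)^2}{w(t)\sqrt{t(1-t)}}-1\Bigr\}^2\le C\eta(\omega).\tag{2.8}$$

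The proof traps the unknown residual between two explicit functions. This is the hypercircle device of Prager and Synge (1947). Comparison with a classical weight is also the idea behind Lubinsky's (2009) universality theorem for reproducing kernels.

Work in $L^2(\mathbb R,du)$, with norm $|\cdot|_2$, extending functions on $[0,\pi]$ by zero. Put $\sigma(u)=\{v(u)/v(\omega)\}^{1/2}$ and
$$f_0(u)=R(p(\omega-u)),\qquad f_1=\sigma e_p,\qquad f_2=\frac{\sin^2u}{\sigma\sin^2\omega}\,e_{p+2}.$$
Then $\sigma r_t$ is the projection of $f_1$ onto the orthogonal complement of $\sigma\mathcal P$. The function $f_2$ lies in that complement, because $q\sin^2u$ is a cosine polynomial of degree less than $p+2$ for $q\in\mathcal P$. Consequently
$$|\sigma r_t-f_2|_2\le|f_1-f_2|_2.$$

The multipliers of $e_p$ and $e_{p+2}$ are bounded, and they differ from 1 by at most $C\{|u-\omega|+|w(u)-w(\omega)|\}$. By (2.4) and Fubini's theorem, for $i=1,2$,
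$$|f_i-f_0|_2^2\le\frac C{p^2}+C\int_0^\pi\frac{(u-\omega)^2+\nu[u\wedge\omega,u\vee\omega]}{(1+p|u-\omega|)^2}\,du\le\frac{C\eta(\omega)}p.$$
It follows that
$$|\sigma r_t-f_0|_2^2\le C\eta(\omega)/p.\tag{2.9}$$
Now $|f_0|_2^2=1/(\pi p)$ and $|\sigma r_t|_2^2=\kappa(t)^2/v(\omega)$, where $v(\omega)=w(t)\sqrt{t(1-t)}$. Moreover $S(p\omega)$ and $Z(t)$ are the $W$-integrals of $f_0/|f_0|_2$ and $\sigma r_t/|\sigma r_t|_2$. Since $\eta$ is bounded, (2.8) follows.

To obtain a uniform statement let $p\to\infty$, and cut $[a,b]$ into cells of angular length between $1/(2p)$ and $1/p$. Call a cell bad if $\eta>p^{-1/2}$ somewhere in it. Within a cell $\eta$ varies by a factor of at most 2, and $\int_0^\pi\eta\,d\omega\le Cp^{-1}\log p$. There are hence at most $Cp^{1/2}\log p$ bad cells. By (iii),
$$\sup_{\text{good cells}}|Z(t)-S(p\omega(t))|=O_P(p^{-1/4}\sqrt{\log p}).\tag{2.10}$$
By (2.6) and (ii), if $m\ge1$ and $p\,m\phi(m)$ stays bounded, then
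$$\Pr\{|Z|\text{ or }|S|\text{ exceeds }m\text{ in a bad cell}\}\le Cp^{1/2}\log p\;m\phi(m)\to0.\tag{2.11}$$

## 3. From the data to the Gaussian curve.

Put $V_n(t)=n^{-1/2}\{N(t)-\int_0^tYh\,ds\}$ and $Z_n(t)=\int r_t\,dV_n/\kappa(t)$. The martingale $V_n$ has the same covariance function as $V$.

**3.1. Linearising the plot.** With section 6 in mind we allow a small jump in the true hazard. Suppose that $\log h\in\gamma1_{[0,t_0]}+\mathcal P$ with $\gamma^2=O(p\log n/n)$, the model being the case $\gamma=0$. Then $\hat h$ exists with probability tending to one, and uniformly in $0<t<1$,
$$\frac{D_n(t)}{\kappa(t)}=Z_n(t)+\sqrt n\,\gamma\frac{\langle r_t,r_{t_0}\rangle}{\kappa(t)}+O_P(\log^{-3}n),\qquad\frac{\hat\kappa(t)}{\kappa(t)}=1+O_P(\log^{-3}n).\tag{3.1}$$

For the proof put $\delta=p\log n/n$. By (1.3), both $\sqrt n\,\delta$ and $\sqrt{p\delta}$ are at most $\log^{-3}n$. Let $f=\gamma r_{t_0}$, so that the model consists of the hazards $he^\Delta$ with $\Delta\in\mathcal P-f$. By (2.5), $\|f^2\|=O(\delta)$ and $\|f\|_\infty^2=O(p\delta)$.

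Consider the random polynomial $Q_n(t)=\int K(t,s)\,dV_n(s)$. It is $n^{-1/2}$ times a sum of i.i.d. zero-mean terms, each with variance $K(t,t)$ and bounded by $CpK(t,t)^{1/2}$. As $p^2\le n$, this gives ${\rm E}\,Q_n(t)^4\le CK(t,t)^2$. By (2.3), ${\rm E}\|Q_n^2\|^2\le Cp^2\log2p$. Hence $\Delta_1=n^{-1/2}Q_n-f$ satisfies
$$\|\Delta_1^2\|=O_P(\delta),\qquad\|\Delta_1\|=O_P(\sqrt\delta),\qquad\|\Delta_1\|_\infty=O_P(\sqrt{p\delta}),$$
the last by (2.3) again. Write $\Psi(\Delta)=(\hat y/y)(e^\Delta-1)$. Since $\|\hat y/y-1\|_\infty=O_P(n^{-1/2})$, we get $\|\Psi(\Delta_1)-\Delta_1\|=O_P(\delta)$.

The log-likelihood divided by $n$ is concave on $\mathcal P-f$, with gradient $\Pi\{\Delta_1-\Psi(\Delta)\}$. At $\Delta_1$ this gradient has norm $O_P(\delta)$. The second derivative in a direction $q\in\mathcal P$ is $-\int q^2(\hat y/y)e^\Delta w\,ds$. By (2.3), with probability tending to one, it is at most $-\|q\|^2/4$ throughout a ball of radius $1/(Cp)$ around $\Delta_1$. As $\delta=o(1/p)$, the maximiser $\hat\Delta$ exists and $\|\hat\Delta-\Delta_1\|=O_P(\delta)$. Therefore
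$$\|\hat\Delta\|_\infty=O_P(\sqrt{p\delta}),\qquad\|\Psi(\hat\Delta)-\Delta_1\|=O_P(\delta).\tag{3.2}$$

The likelihood equations allow us to replace $1_{[0,t]}$ by $r_t$ in $D_n(t)$, which gives
$$D_n(t)=\int r_t\,dV_n-\sqrt n\,\langle r_t,\Psi(\hat\Delta)\rangle.$$
Since $r_t$ is orthogonal to $Q_n$, (3.2) and the Cauchy–Schwarz inequality yield the first half of (3.1). The second half holds because $\hat\kappa^2$ and $\kappa^2$ are minima of the same integral with weights $\hat y\hat h$ and $w$, whose ratio is $1+O_P(\sqrt{p\delta})$ uniformly.

**3.2. Strong approximation.** Let $\alpha_n=\log^6n/n$. On a suitable probability space,
$$\sup_{\alpha_n\le t\le1-\alpha_n}|Z_n(t)-Z(t)|=O_P(1/\log n).\tag{3.3}$$

Code an individual by the number $s$ if it is seen to fail at time $s\le1$, and by $2+s$ if it leaves observation without failing at time $s\le1$. Then $V_n$ is a linear image of the empirical process of the codes, and the map is bounded in the supremum norm. Komlós, Major and Tusnády (1975) approximate that empirical process by a time-changed Brownian bridge with uniform error $O_P(n^{-1/2}\log n)$. The image of the bridge is a version of $V$, so $\|V_n-V\|_\infty=O_P(n^{-1/2}\log n)$.

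It remains to bound the variation of $r_t$. Let $F\in\mathcal P$ be the Fejér mean of the cosine series of $1_{[0,t]}$. It has ${\rm TV}(F)\le1$ and $\int|1_{[0,t]}-F|\,du\le Cp^{-1}\log2p$. Bernstein's inequality in $L^1$ gives
$${\rm TV}(\Pi1_{[0,t]}-F)\le p\int_0^\pi|\Pi1_{[0,t]}-F|\,du\le C\log2p+p\int_0^\pi|r_t|\,du.$$
In the last integral use $\|r_t\|_\infty\le C\sqrt p$ within distance $p^{-2}$ of $0$ and $\pi$. Elsewhere use Cauchy–Schwarz, with $\int du/v\le C\log2p$. The result is
$${\rm TV}(r_t)\le C\{1+p\kappa(t)\}\log n.\tag{3.4}$$

As $\langle r_t,1\rangle=0$ we have $\|r_t\|_\infty\le{\rm TV}(r_t)$. Partial integration now shows that, uniformly in $t$,
$$\Bigl|\int r_t\,d(V_n-V)\Bigr|\le O_P(n^{-1/2}\log^2n)\{1+p\kappa(t)\}.$$
Since $\alpha_n\le p^{-2}$, (2.5) gives $\kappa^2\ge\alpha_n/C$ on $[\alpha_n,1-\alpha_n]$, and (3.3) follows. Using instead $\kappa^2\le C/p$ together with (3.1), we also find under the model that
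$$\|D_n-D\|_\infty=O_P(p^{-1/2}\log^{-2}n).\tag{3.5}$$

## 4. The three types of plot on an interior interval.

**Theorem 1.** *Assume (1.1) and (1.3), let $p\to\infty$, and fix $0<a<b<1$.*

*(a) On a suitable probability space, uniformly over $[a,b]$ outside a non-random set of measure $O(p^{-1/2}\log p)$,*
$${\rm NLH}_B(t)=S(p\omega(t))+O_P(p^{-1/4}\sqrt{\log p}+1/\log n).$$

*(b) Uniformly in $m\ge1$,*
$$\Pr\Bigl\{\sup_{[a,b]}|{\rm NLH}_B|\le m\Bigr\}=\exp\bigl[-\pi p\{\omega(b)-\omega(a)\}\,m\phi(m)\bigr]+o(1).\tag{4.1}$$

*(c) Let $G$ be non-random, with values in $[1/c_0,c_0]$ and Lipschitz constant at most $c_0$. Alternatively let $G$ be the Type A weight, and suppose that the censoring distribution has a density bounded by $c_0$ on $[0,1)$. Then*
$$\sup_{[a,b]}|{\rm NLH}_G-{\rm NLH}_B|=O_P(p^{-1/2}\sqrt{\log p}+\log^{-2}n),$$
*and (a) and (b) hold for ${\rm NLH}_G$ too.*

**4.1. Type B.** Part (a) combines (2.10), (3.1) and (3.3) with the bound $\sup_{[a,b]}|Z|=O_P(\sqrt{\log p})$ from (iii).

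The probability and the exponential in (4.1) are both monotone in $m\ge1$. It is therefore enough to treat sequences $m$ for which the exponent equals a fixed $-\lambda<0$. Then $m^2\sim2\log p$, so the errors in (2.10), (3.1) and (3.3) move the maximum by $o_P(1/m)$. The bad cells are negligible by (2.11). Now (2.2) applies to $S$, with $c=\pi/2$ and $T=p\{\omega(b)-\omega(a)\}$.

**4.2. Type C.** Write $G1_{[0,t]}=G(t)1_{[0,t]}+g_t$. The function $g_t$ is Lipschitz, so by Jackson's theorem it lies within $C/p$ of $\mathcal P$ in the supremum norm. Hence $\hat\kappa_G(t)=G(t)\hat\kappa(t)+O_P(1/p)$ uniformly.

For the numerator,
$$D_n^G(t)=G(t)D_n(t)-\int_0^tG'(s)D_n(s)\,ds.$$
By (3.5) we may replace $D_n$ by $D$ in the integral, at a cost $O_P(p^{-1/2}\log^{-2}n)$. The resulting Gaussian term has variance $\|g_t-\Pi g_t\|^2\le C/p^2$, so its maximum is $O_P(p^{-1}\sqrt{\log p})$ by (iii). Division by $\hat\kappa_G$, which is of exact order $p^{-1/2}$ on $[a,b]$, gives the bound in (c). That bound is within the error of (a) and is $o_P(1/\sqrt{\log p})$, so (a) and (b) carry over.

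**4.3. Type A.** Under the stated condition $1/y$ is Lipschitz, and 4.2 applies to it. The difference $H=1/\hat y-1/y$ is predictable and uniformly $O_P(n^{-1/2})$, where we set $1/\hat y=0$ if $Y=0$. Passing from $1/y$ to $1/\hat y$ changes the denominator by $O_P(n^{-1/2})$ and the numerator by
$$\int_0^tH\,dV_n-\sqrt n\int_0^tH\,\Psi(\hat\Delta)\,w\,ds.$$
The first term is uniformly $O_P(n^{-1/2})$ by Lenglart's inequality, and the second is $O_P(\sqrt\delta)$ by (3.2). The plot thus changes by $O_P(\sqrt{p\delta})=O_P(\log^{-3}n)$. This completes the proof.

## 5. The maximal value of the entire plot.

**Theorem 2.** *Under (1.1) and (1.3), formula (1.4) holds uniformly in $m\ge1$, whether or not $p$ tends to infinity.*

Put $L=\pi^2p+2\log n$. As in 4.1 we may take $Lm\phi(m)=\lambda$ for a fixed $\lambda>0$. Then $m^2\sim2\log L$, so that $\log\log n\le m^2\le2\log n$ for large $n$. Additive errors $O_P(1/\log n)$ and relative errors $O_P(\log^{-2}n)$ are therefore harmless.

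By (3.1) we may study $Z_n$, and by (3.3) we may replace it with $Z$ on $[\alpha_n,1-\alpha_n]$. Passing to a subsequence, assume that $\pi^2p/L\to\zeta\in[0,1]$. Let $\beta_n=(p\log n)^{-2}$, which is at least $\alpha_n$ by (1.3).

**5.1. Estimation is not felt near the ends.** Let $\Lambda(t)=\int_0^tw\,ds$. We have $\int r_t\,dV_n=V_n(t)-\int_0^tQ_nw\,ds$, and for $t\le\beta_n$,
$$\Bigl(\int_0^tQ_nw\,ds\Bigr)^2\le\Lambda(t)\int_0^{\beta_n}Q_n^2w\,ds.$$
The last integral has mean at most $Cp^2\beta_n=C\log^{-2}n$. The left side has mean $\|\Pi1_{[0,t]}\|^2=\Lambda(t)-\kappa(t)^2$. Hence, uniformly for $t\le\beta_n$,
$$Z_n(t)=\{1+O(\log^{-2}n)\}\,V_n(t)/\Lambda(t)^{1/2}+O_P(1/\log n).\tag{5.1}$$
The same holds with $Z$ and $V$. Since $\mathcal P$ contains the constants, $-r_t$ is the residual of $1_{(t,1]}$. So (5.1) has a mirror image for $t\ge1-\beta_n$, involving $V_n(t)-V_n(1)$ and $\Lambda(1)-\Lambda(t)$.

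**5.2. The first and the last failures.** An increment of $V_n$ over an interval of length $x$ has fourth moment at most $C(x^2+x/n)$. By Doob's inequality, the probability that $|V_n|/\Lambda^{1/2}$ exceeds $m/2$ on $[x,2x]$ is at most $Cm^{-4}\{1+1/(nx)\}$. Summing over dyadic blocks from $1/(nm)$ to $\alpha_n$ gives $C(\log\log n+m)/m^4$, which tends to zero.

With probability $1-O(1/m)$ there is no failure before time $1/(nm)$, and then $|V_n|/\Lambda^{1/2}\le C$ up to that time. Thus $(0,\alpha_n]$ can be ignored. So can $[1-\alpha_n,1)$, by the same argument with Doob's inequality applied on $[1-2x,1]$.

**5.3. Two Ornstein–Uhlenbeck stretches.** In the clock $\log\Lambda$, the process $V/\Lambda^{1/2}$ is stationary with correlation $e^{-|x|/2}$. In this clock the interval $[\alpha_n,\beta_n]$ has length
$$T=\log n-2\log p+O(\log\log n).$$
Since $\log p=o(L)$, we have $2T/L\to1-\zeta$. The mirror stretch is independent of this one. By (2.2), the probability that both stay within $\pm m$ tends to $e^{-(1-\zeta)\lambda}$.

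**5.4. The middle.** For $0<\varepsilon\le\frac12$ we have $\int_{\beta_n}^\varepsilon dt/d(t)\le C(\log\log n+p\sqrt\varepsilon)$. By (2.6), the probability that $|Z|$ exceeds $m$ on $[\beta_n,\varepsilon]$ or its mirror image is at most $C\lambda\zeta\sqrt\varepsilon+o(1)$, with $C$ free of $\varepsilon$. If $\zeta=0$, the choice $\varepsilon=\frac12$ finishes the proof.

If $\zeta>0$, then $p\to\infty$ and $m^2\sim2\log p$. On $[\varepsilon,1-\varepsilon]$ we may replace $Z$ by $S$, by (2.10) and (2.11). Delete from the integral (2.7) the angles that correspond to $[0,\beta_n]$ and $[1-\beta_n,1]$. The deleted part has variance $O(1/p)$, so its maximum is $o_P(1/m)$ by (iii). What remains is independent of the two processes in 5.3.

By (2.2), the probability that all three stay within $\pm m$ tends to
$$\exp\bigl[-(1-\zeta)\lambda-\zeta\lambda\{\omega(1-\varepsilon)-\omega(\varepsilon)\}/\pi\bigr].$$
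Letting $\varepsilon\to0$ gives $e^{-\lambda}$, and Theorem 2 is proved.

## 6. Detection power.

A flexible model absorbs smooth departures, so it is natural to ask how well the plot sees abrupt ones. For $p=1$ the B plot is the change point score process of Matthews, Farewell and Pyke (1985). Consider
$$\log h=q+\gamma1_{[0,t_0]},\qquad q\in\mathcal P,\quad t_0\in[a,b],\tag{6.1}$$
and measure the jump by $\mu=\sqrt n\,|\gamma|\,\kappa(t_0)$.

**Theorem 3.** *Assume (1.3), let $p\to\infty$, and fix $0<a<b<1$.*

*(a) Suppose that (6.1) holds with $\mu/\sqrt{2\log p}\to c\in(1,\infty)$. Then, with probability tending to one, the B plot leaves the band given by (4.1) at any fixed level. If $p\ge\log n$, it also leaves the band given by (1.4).*

*(b) Let $0<c<1$, and take any sequence of hazards and censoring distributions obeying (1.1) and (1.3). There are finite sets of alternatives (6.1) over which the average power of every test exceeds its level by at most $o(1)$. These alternatives have the same censoring, obey (1.3) with $2c_0$, and have $\mu/\sqrt{2\log p}\to c$ uniformly.*

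If $q$ and the censoring distribution function have bounded Lipschitz constants on $[0,1)$, then $\eta\to0$ in (2.8). The critical jump size is then given by
$$\gamma^2\sim\frac{2\pi p\log p}{n\,y(t_0)h(t_0)\sqrt{t_0(1-t_0)}}.$$

**6.1. Above the threshold.** By (2.5), $\gamma^2=O(p\log p/n)$, so (3.1) applies. Since $Z_n(t_0)$ has mean zero and variance one, $|{\rm NLH}_B(t_0)|=\mu+O_P(1)$. The bands in question have $m\sim\sqrt{2\log p}$, and (a) follows.

**6.2. Below the threshold.** We use the familiar method of mixing over locations; see for example Dümbgen and Spokoiny (2001). Choose $\varepsilon>0$ with $c^2<1-\varepsilon$. Pick $J\asymp p^{1-\varepsilon}$ points $s_j$ in good cells, with angles at least $p^{\varepsilon-1}$ apart. With all quantities computed under the null hazard $h$, put
$$\mu_0=c\sqrt{2\log p},\qquad f_j=\frac{\mu_0\,r_{s_j}}{\sqrt n\,\kappa(s_j)},\qquad h_j=he^{f_j}.$$
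By (2.5) and (3.4), $\|f_j\|_\infty=O(\log^{-3}n)$ and ${\rm TV}(f_j)\to0$ uniformly. The $h_j$ are thus of the form (6.1) and obey (1.3) with $2c_0$. Their weights are $w\{1+o(1)\}$, so they have $\mu\sim\mu_0$.

Under $h$, the log-likelihood ratio for $h_j$ is
$$\mu_0Z_n(s_j)-n\int(\hat y/y)(e^{f_j}-1-f_j)\,w\,ds=\mu_0Z_n(s_j)-\tfrac12\mu_0^2+o_P(1),$$
uniformly in $j$. Restrict the integral (2.7) for $S(p\omega(s_j))$ to $|u-\omega(s_j)|<\frac12p^{\varepsilon-1}$, and rescale to unit variance. This gives independent standard normals $\xi_j$, at a mean squared error $O(p^{-\varepsilon})$. Together with (2.10) and (3.3) we get $\max_j|Z_n(s_j)-\xi_j|=o_P(1/\mu_0)$.

The average likelihood ratio is therefore $\{1+o_P(1)\}\bar\Gamma$, where $\bar\Gamma=J^{-1}\sum_j\exp(\mu_0\xi_j-\frac12\mu_0^2)$. By the von Bahr–Esseen inequality, for a small enough $\theta>0$,
$${\rm E}|\bar\Gamma-1|^{1+\theta}\le CJ^{-\theta}\exp\{\tfrac12\theta(1+\theta)\mu_0^2\}\to0.$$
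So the average likelihood ratio tends to 1 in probability. Having mean one, it does so in $L^1$ as well, which proves (b).

## 7. Concluding remarks.

**7A. The model need not be exactly true.** Suppose the true log-hazard is uniformly within $o(n^{-1/2})$ of one that obeys (1.1) and (1.3). The Hellinger distance between the two laws of the data then tends to zero, so (1.4) and (4.1) remain valid. This covers every log-hazard analytic on $[0,1]$, provided $y(1)$ and $p$ obey (1.3) and $p$ exceeds a suitable multiple of $\log n$. When $p$ is of that order, both terms in $\pi^2p+2\log n$ matter.

**7B. Speed of convergence.** No rate is claimed for (1.4), and it must be expected to be slow. By HL's Remark 8D, the value at the first failure alone exceeds a large $m$ with probability about $1/m^2$ in the exponential model. The interior band (4.1) avoids this source of error.

**7C. What is not covered.** The law for the entire axis is proved for Type B only. We have not treated the nonparametric variance estimate, covariates, spline models, or windows over which $y$ falls to zero. Nor is the range of $p$ in (1.3) claimed to be the largest possible.

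## 8. Examples.

**Example 8.1. The three smallest models.** The correlation of $Z$ decays locally at the rate $\frac12w/\kappa^2$. The fixed-$p$ counterpart of the length $\pi p\{\omega(b)-\omega(a)\}$ in (4.1) is therefore $\int_a^b(w/\kappa^2)\,dt$. For $w=1$, $x=2t-1$ and $[a,b]=[0.1,0.9]$ one finds:

| Model | $\kappa(t)^2$ | $\int_a^b\kappa^{-2}\,dt$ | $\pi p\{\omega(b)-\omega(a)\}$ |
|---|---|---|---|
| exponential, $p=1$ | $(1-x^2)/4$ | 4.4 | 5.8 |
| Gompertz, $p=2$ | $(1-x^2)(1+3x^2)/16$ | 10.9 | 11.7 |
| log-quadratic, $p=3$ | $(1-x^2)(1-2x^2+5x^4)/16$ | 17.8 | 17.5 |

In this case the many-parameter length is within about 2% already at three parameters.

**Example 8.2. Mass censoring separates A from B.** In HL's example 9.3 many individuals are censored at one time point. Such an atom does not affect Theorem 2, but it prevents the merging in Theorem 1(c).

Take a fixed constant hazard, and a fixed censoring distribution with one atom at $s_0\in(0,1)$ and otherwise a bounded density. Let $c>0$ be the jump of $1/y$ at $s_0$, and fix $t\in(s_0,1)$. As in 4.2, the residual of $y^{-1}1_{[0,t]}$ is
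$$r_t/y(t)-c\,r_{s_0}+O(1/p)\quad\text{in norm}.$$
By (2.5), both $r_t$ and $r_{s_0}$ have squared norm of exact order $1/p$. In their inner product we may replace $r_{s_0}$ by the $e_p$ belonging to $s_0$, and then (2.4) and (2.9) show that it is $o(1/p)$.

The correlation between the Gaussian A and B curves at $t$ therefore stays bounded away from 1 as $p\to\infty$. At all later times the A curve carries a random offset, inherited from the value of the B curve at $s_0$.
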